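# THE CRITICAL RELAXATION PARAMETER OF A POLYHEDRAL CONE CANNOT BE COMPUTED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The relaxation method for linear inequalities steps toward the most distant halfspace, by a fixed multiple of the distance. Goffin proved that, on a full dimensional polyhedron, it terminates from every starting point when this multiple lies in an explicit interval $(\lambda^*,2]$. We show that the true lower end of the terminating range cannot be computed, even approximately.

Let $1<\lambda_0<\lambda<2$ be rational. No algorithm separates the cones on which the method always terminates, for every constant parameter in $[\lambda_0,2]$, from those on which it can run forever with parameter $\lambda$. This holds for full dimensional cones in $\mathbb R^{1301}$ given by their integer facet inequalities, however ties are broken. For each rational parameter in $(1,2)$, termination from every point is as hard to decide as the halting problem, and the cones with this property admit no computable bound on the number of steps.

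## SYNOPSIS

Chapter I fixes the terminology and recalls earlier work.

Chapter II prepares two tools. The first translates a Turing machine into a program of relaxed reflections in $\mathbb R^4$. The second is an isolation lemma. It adds inequalities to a system so that prescribed runs survive, while every run which strays from a prescribed region terminates. This lemma lets us control all starting points at once.

Chapter III builds a system of inequalities whose relaxation runs execute a given program. It then proves the main result, Theorem (3.3.1).

Chapter IV draws the consequences for the choice of the parameter and for the number of steps. One of them is that termination is not monotone in the parameter: a cone may be finitely convergent at $1.01$ and fail to be so at $1.99$.

# CHAPTER I. FINITE CONVERGENCE: STATE OF THE QUESTION

## 1.0 Sufficient Versus Exact

Goffin's thesis [6] gives two sufficient conditions for termination. One is that the polyhedron be *smooth enough*. The other compares the parameter with the *inner measure* of the polyhedron. The addendum to [6] observes that the second condition is the best one expressible through the inner measure. It also states that the first describes exactly the polyhedra on which termination is guaranteed throughout $[1,2]$.

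This leaves open what happens on a given polyhedron, at a given parameter below Goffin's bound. Section 4.2 of [6] also asks for estimates of the number of steps. We prove that neither question has an effective answer. In particular, if $[1,2]$ is replaced by $[\lambda_0,2]$, for any rational $\lambda_0\in(1,2)$, the class of polyhedra with guaranteed termination is undecidable.

## 1.1 Preliminaries

**(1.1.1)** A *system* $S$ is a finite set of nonzero vectors $b\in\mathbb R^n$, its *normals*. It stands for the inequalities $\langle b,x\rangle\ge0$, whose solutions form a cone. Normals matter only up to positive factors, so a rational system may be taken to be integer. Put

$$v_b(x)=-\frac{\langle b,x\rangle}{\|b\|},\qquad d_S(x)=\max_{b\in S}v_b(x),\qquad R^\mu_bx=x-\mu\frac{\langle b,x\rangle}{\|b\|^2}\,b .$$

A normal $b$ is *most violated* at $x$ if $v_b(x)=d_S(x)>0$. A *$\mu$-run* is a sequence $x^{k+1}=R^\mu_{b_k}x^k$, with $b_k$ most violated at $x^k$, continued until a solution is reached. Throughout, $1<\mu\le2$, so that

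$$(\mu-1)\|x\|\le\|R_b^\mu x\|\le\|x\| .$$

**(1.1.2)** $S$ is *finitely convergent at $\mu$* if all its $\mu$-runs are finite. Its *critical parameter* is

$$\lambda_c(S)=\sup\big(\{1\}\cup\{\mu\in(1,2] : S\text{ is not finitely convergent at }\mu\}\big).$$

**(1.1.3)** $S$ is *regular* if:

(i) its cone is pointed and full dimensional;

(ii) no inequality is redundant;

(iii) at every nonzero point of the cone, the tight normals have pairwise nonnegative inner products.

In the language of [6], (iii) says that the cone is smooth enough everywhere except possibly at its apex.

**(1.1.4)** Several constructions below choose a rational number "small enough" or "large enough". Each requirement is a first order statement about real numbers, with algebraic data. By Tarski's theorem [14], a suitable value can be found by search. All our constructions are therefore effective.

## 1.2 Earlier Results

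The method is due to Agmon [1] and to Motzkin and Schoenberg [13].

**(1.2.1) THEOREM** (Motzkin, Schoenberg; also [6], (3.1.4) and (3.1.6)). *Let the cone of $S$ be full dimensional. Along a run, the distance to each solution is nonincreasing. Every infinite run converges to a solution. All $2$-runs are finite.*

**(1.2.2) THEOREM** (Goffin [6], [7]). *Let $\nu>0$ be the sine of the half-aperture of the largest spherical cone inside the cone of $S$. Then $\lambda_c(S)=1$ if $\nu\ge1/\sqrt2$, and otherwise*

$$\lambda_c(S)\le\lambda^*=\frac{2}{1+2\nu\sqrt{1-\nu^2}} .$$

The next lemma is Goffin's argument for smooth enough polyhedra.

**(1.2.3) LEMMA.** *Every infinite run of a regular system converges to $0$.*

*Proof.* Suppose that the limit $x^*$ is nonzero. Eventually only normals tight at $x^*$ are used. A step satisfies the inequality it uses. By (iii), no later step violates that inequality again. So the run is finite. Q.E.D.

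Goffin [8] and Telgen [15] showed that the method can need exponentially many steps. Later work on finite termination, such as [4] and [2], gives sufficient conditions for variants of the method. We know of no published work on the decidability of finite convergence.

A *configuration* of a Turing machine consists of a state and an arbitrary two-way infinite tape with a scanned cell. It is *finite* if almost all cells are blank. The machine is *mortal* if it halts from every configuration.

**(1.2.4) THEOREM** (Hooper [9]; see also [10]). *From an instance of the halting problem one can compute a Turing machine which is mortal if and only if that instance halts.*

Storing a tape in real coordinates goes back to Moore [12] and to Koiran, Cosnard and Garzon [11]. Using (1.2.4) to treat all orbits of a piecewise affine map is the idea of Blondel, Bournez, Koiran, Papadimitriou and Tsitsiklis [3]. Fearnley and Savani [5] made the simplex method carry out computations in polynomial space.

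In [3] the affine pieces and their domains can be chosen freely. Here every piece is a relaxed reflection, and the normals dictate the domains. A system may also have infinite runs unrelated to the intended computation. The following chapters overcome these restrictions.

# CHAPTER II. TOOLS

## 2.1 Reflection Programs

Fix a rational $\lambda\in(1,2)$. Write $r=\lambda-1$ and $R_b=R_b^\lambda$. Let $\beta>1$ be rational with $\beta^8r^2<1$, and let $Z=\mathbb R^2\oplus\mathbb R^2$.

**(2.1.1)** A *program* is a finite set of instructions acting on a register $\zeta\in Z$. Instruction $i$ may have either or both of two exits:

- an *active exit*, with a rational direction $d_i\in Z\setminus\{0\}$, which replaces $\zeta$ by $\beta R_{d_i}\zeta$;
- an *idle exit*, which replaces $\zeta$ by $\beta\zeta$.

Each exit names the next instruction. An instruction without exits is a *stop*.

An instruction with both exits is a *test*. Its direction is a unit coordinate vector, and it has a *level*, $0$ or $1$. An execution takes the active exit if $\langle d_i,\zeta\rangle$ is below the level, the idle exit if it is above, and either exit in case of equality.

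An instruction may also carry finitely many *assertions*. These are rational vectors $\varphi\in Z$, and $z$ *satisfies* $\varphi$ if $\langle\varphi,z\rangle>0$. Assertions do not influence executions.

**(2.1.2)** A *$\mu$-trace* is an infinite sequence of consecutive exits, together with vectors $z_k\in Z$, such that:

- $z_k$ satisfies the assertions of the $k$-th instruction;
- $z_{k+1}=R^\mu_{d_i}z_k$ at an active exit of instruction $i$, and $z_{k+1}=z_k$ at an idle exit.

A trace need not obey the tests.

**(2.1.3) LEMMA.** *Let $\omega_0=\frac12\min(\lambda-1,2-\lambda)$. From a Turing machine $M$ one can compute a program and rational constants $\Lambda_0,\gamma>0$ with the following properties.*

*(i) Every configuration of $M$ has a representative $(i,\zeta)$. Every execution from it keeps $\|\zeta\|\le\Lambda_0$, meets each assertion with $\langle\varphi,\zeta\rangle\ge\gamma$, and reaches a stop if and only if $M$ halts from that configuration. For a finite configuration, the two halves of $\zeta$ may be any vectors of length in $[\frac12,2]$ on two computable rational rays.*

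*(ii) If a $\mu$-trace exists with $|\mu-\lambda|<\omega_0$, then $M$ is not mortal.*

*Proof.* Each of the two planes of $Z$ will hold a stack of bits.

*a) Stacks.* In one plane let $n_0=(2,-1)$, $n_1=(2,1)$ and

$$I=\{\xi\ne0:\xi_1\ge|\xi_2|\}.$$

Let $I_1$ consist of the $\xi\in I$ with $\xi_2/\xi_1\in[\frac14,\frac34]$, and $I_0$ of those with $\xi_2/\xi_1\in[-\frac34,-\frac14]$. For a bit $j$, put

$$P_j=(R^\mu_{n_j^\perp})^{2m},\qquad Q_j=(R^\mu_{n_j})^{2m},$$

where $n_j^\perp$ is perpendicular to $n_j$. Then $Q_jP_j$ is a positive multiple of the identity of the plane. As $m$ grows, $P_j$ tends to the orthogonal projection on $\mathbb Rn_j$. Fix $m$ so that $P_jI\subseteq I_j$ whenever $|\mu-\lambda|\le\omega_0$.

Take $\mu=\lambda$ for the moment. Say that $\xi$ *encodes* the word $j_1j_2\cdots$ if $\xi\in P_{j_1}\cdots P_{j_k}I$ for all $k$. By compactness, every word has an encoding. That encoding lies in $I_{j_1}$. The map $P_j$ pushes the bit $j$, and $Q_{j_1}$ removes the first bit. The word $j_1\cdots j_k00\cdots$ has the rational encoding $P_{j_1}\cdots P_{j_k}n_0$.

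*b) Subroutines.* Four reflections which alternate between the two axes of a plane multiply that plane by $(\mu-1)^2$. We follow the active exit of every test by the three reflections which complete such a product. A test then changes each plane only by a positive factor.

To *push* $j$, assert $\xi_1+\xi_2>0$ and $\xi_1-\xi_2>0$, and apply $P_j$.

To *pop*, test $\xi_2$ at level $0$. On the negative branch, assert $\xi_2<0$, apply $Q_0$ and report $0$. On the positive branch, assert $\xi_2>0$, apply $Q_1$ and report $1$.

*c) Rounds.* Code the tape symbols by blocks of bits of equal length, with the blank coded by zeros. The two stacks hold the two halves of the tape. The current instruction records the state of $M$.

The *main part* of a round performs one step of $M$, by popping and pushing whole blocks. It goes to a stop if $M$ halts or if a block is invalid. It ends by testing $\xi_1$ at level $1$ in each plane, declaring the plane *small* or *large*.

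The *tail* of the round spends $4H$ instructions on each plane. They are idle if the plane is small, and they are alternating axis reflections if it is large. The whole tail thus multiplies a small plane by $\beta^{8H}$ and a large plane by $(\beta^8r^2)^H$.

Let $L$ bound the number of instructions executed in a main part, and put $\Lambda=2(\beta/r)^L$. A main part changes the norm of each plane by a factor in $[1/\Lambda,\Lambda]$. A plane which begins the round with norm above $\Lambda$ is declared large, and one with norm below $1/\Lambda$ is declared small. Choose $H$ with

$$\beta^{8H}\ge\Lambda,\qquad(\beta^8r^2)^H\le1/\Lambda .$$

Then a round never increases a norm which exceeds $\Lambda$, and never decreases one below $1/\Lambda$. It also changes norms by a bounded factor. Starting in $[\frac12,2]$, both norms therefore stay between computable positive bounds. Since encodings lie in $I_0\cup I_1$, the assertions hold with a uniform margin. This proves (i).

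*d) Traces.* A trace passes through infinitely many rounds. Start it at the beginning of one. On each stack, match pushes and pops as parentheses.

We claim that a matched pop reports the bit $j$ that was pushed. By induction on the nesting, the operations between the two multiply the plane by a positive number. The push was applied to a vector of $I$, by its assertions. So the pop meets a vector of $I_j$, and its assertion forces it to report $j$.

The unmatched pops report a sequence of valid blocks on each stack. Take these as the initial tape, completed by blanks if necessary. From this configuration $M$ performs the infinitely many steps described by the trace. Q.E.D.

## 2.2 Isolation of Runs

**(2.2.1) LEMMA.** *Let $n\ge2$, $\varepsilon>0$ and $1<\lambda_0<2$. Suppose given:*

- *a nonempty rational system $D$ in $\mathbb R^n$ with full dimensional cone, in which no normal is a nonnegative combination of the others;*
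- *a compact set $K$ on which $d_D(x)>\|x\|/8$;*
- *for each $b\in D$, a finite set $L_b$ of rational vectors orthogonal to $b$, such that $\langle\ell,x\rangle>0$ whenever $\ell\in L_b$, $x\in K$ and $b$ is most violated at $x$.*

*Then there are a rational linear isometry $J:\mathbb R^n\to\mathbb R^{65n+1}$ and a regular rational system $S\supseteq JD$ such that:*

*(i) at every point of $JK$, all most violated normals of $S$ belong to $JD$;*

*(ii) for $\mu\in[\lambda_0,2]$, every infinite $\mu$-run of $S$ is the image under $J$ of a $\mu$-run $(x^k)$ of $D$ satisfying*

$$\langle\ell,x^k\rangle>-\varepsilon\|x^k\|\qquad\text{for all }k\text{ and all }\ell\in L_{b_k}.$$

*The construction is effective when $K$ is semialgebraic and the data are algebraic.*

The idea is to add a coordinate which must remain negative along any infinite run, together with normals any one of which makes it positive in a single step.

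*Proof.*

*Step 1. Competitors.* Let $F_0$ consist of the vectors $b+\eta_1\ell$, with $b\in D$ and $\ell\in L_b$. Since $\ell\perp b$,

$$v_{b+\eta_1\ell}(x)=v_b(x)-\eta_1\frac{\langle\ell,x\rangle}{\|b\|}+O(\eta_1^2\|x\|).$$

Near the part of $K$ where $b$ is most violated, $\langle\ell,x\rangle$ has a positive lower bound. On the rest of $K$, so does $d_D-v_b$. Hence, for small rational $\eta_1>0$:

(A) $v_f<d_D$ on $K$, for every $f\in F_0$;

(B) $v_{b+\eta_1\ell}(x)>v_b(x)$ whenever $\|x\|=1$ and $\langle\ell,x\rangle\le-\varepsilon$.

*Step 2. Guards.* Put $N=64n+1$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and write $e=e_N$. The map

$$J_0x=\tfrac18(x,\dots,x,0),$$

with $64$ copies of $x$, is an isometry. Every coordinate of $J_0x$ is at most $\|x\|/8$ in absolute value. Let

$$F=J_0F_0\cup\{\pm e_i:i<N\}.$$

By (A) and the hypothesis on $K$, we have $v_f(J_0x)<d_D(x)$ for $f\in F$ and $x\in K$.

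A *guard over $f\in F$* is a vector $s=f+te$ with $t>0$, or $e$ itself. If $\vartheta\in(0,\pi/2]$ is its angle with $f$, then

$$v_s(x)=v_f(x)\cos\vartheta-x_N\sin\vartheta .\tag{1}$$

Take a rational $w$ with $\langle b,w\rangle>0$ for all $b\in D$. Let $J_1$ be $J_0$ followed by the orthogonal reflection with normal $e-\eta_2J_0w$, for a small rational $\eta_2>0$. Then $J_1$ is a rational isometry close to $J_0$, and each $J_1b$ has a positive last coordinate.

By (1) and compactness, we can take $\eta_2$ and an angle $\chi\in(0,\frac12)$ so small that $\lambda_0\cos2\chi>1+\chi$ and:

(A′) $v_s(J_1x)<d_D(x)$ for every guard $s$ and every $x\in K$;

(B′) $v_s(J_1x)>v_b(x)$ whenever $s$ is a guard over $J_0(b+\eta_1\ell)$ with angle at most $\chi$, $\|x\|=1$ and $\langle\ell,x\rangle\le-\varepsilon$.

*Step 3. Ladders.* A *ladder over $f$* is a finite set of rational guards over $f$ whose angles satisfy

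$$\vartheta_1\le\chi,\qquad\vartheta_j<\vartheta_{j+1}\le(1+\chi)\vartheta_j ,$$

the last angle being $\pi/2$. Choose a ladder over each $f\in J_0F_0$. Next choose a rational $t_0\in(0,\tan\chi]$ so small that these guards, and all vectors of $J_1D$, have positive inner product with every point of the cube

$$Q=\{x:x_N=1,\ |x_i|\le t_0\ \text{ for } i<N\}.$$

Finally, choose a ladder over each $\pm e_i$ with lowest member $\pm e_i+t_0e$. Call these lowest members *walls*. From now on, "guard" means a member of a chosen ladder. Every guard except the walls is positive on $Q$.

The essential property of the guards is the following.

(C) *Let $x\neq0$ and $x_N\le0$. If $s$ maximizes $v_s(x)$ among the guards, then $(R_s^\mu x)_N>0$ for all $\mu\ge\lambda_0$.*

To prove it, put $h=-x_N$. If $h=0$, some wall is violated, so $v_s(x)>0$ and the step raises $x_N$. If $h>0$ and $s=e$, the new last coordinate is $(\mu-1)h$.

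Otherwise $h>0$ and $s=f+te$. Here $v_f(x)\ge0$, since $e$ would be more violated than $s$ if not. Write $(v_f(x),h)=R(\cos\psi,\sin\psi)$ with $0<\psi\le\pi/2$. By (1), $v_s(x)=R\cos(\vartheta-\psi)$, so $\vartheta$ is an angle of its ladder nearest to $\psi$. Thus $|\vartheta-\psi|\le2\chi$ and $\vartheta\ge\psi/(1+\chi)$. By concavity of the sine, the step raises $x_N$ by

$$\mu R\cos(\vartheta-\psi)\sin\vartheta\ \ge\ \frac{\lambda_0\cos2\chi}{1+\chi}\,R\sin\psi\ >\ h .$$

This proves (C).

*Step 4. Making every inequality a facet.* Let $T$ be the family consisting of $J_1D$ and all guards other than walls. Rescale each $s\in T$ so that $\min_{x\in Q}\langle s,x\rangle=1$, and rescale $D$ accordingly.

We choose rational points $p_s\in\mathbb R^n$, for $s\in T$, which are the distinct vertices of a polytope with $0$ in its interior, and which satisfy $p_{J_1b}=b$. This is possible, as follows. By hypothesis, the points of $D\cup\{0\}$ are the vertices of their convex hull. Replace $0$ by a small negative multiple of $\sum_{b\in D}b$. Add the vectors of an orthogonal basis of $D^\perp$, with both signs. So far at most $2n+1$ points have been added, which is fewer than the number of guards in $T$. Add the remaining points one at a time, each just beyond the centroid of a facet.

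Choose a rational $\iota>0$ so small that:

- if $s\in T$, $x\in Q$ and $\langle s,x\rangle\le1+\iota$, then $s_ix_i<0$ for every $i<N$ with $s_i\neq0$;
- for each $s\in T$, some $y_s$ has $\langle p_s,y_s\rangle=-(1+\iota)$ and $\langle p_{s'},y_s\rangle>-1$ for all $s'\ne s$.

The first requirement can be met because $\langle s,x\rangle-1=\sum_{i<N}(s_ix_i+t_0|s_i|)$ is a sum of nonnegative terms on $Q$. Applied to $x=e$, it gives $\langle s,e\rangle>1+\iota$ for $s\ne e$.

Let $\tau>0$ be small, with $\tau$ and $\sqrt{1+\tau^2}$ rational. In $\mathbb R^N\times\mathbb R^n$, let $S$ consist of:

- $(s,0)$, for each wall $s$;
- $(s,\tau p_s)$, for each $s\in T$;
- a *companion* $((1+\iota)e,\tau p_s)$, for each $s\in T\setminus\{e\}$.

Put $Jx=(J_1x,\tau x)/\sqrt{1+\tau^2}$. Then $JD\subseteq S$, up to positive factors.

We check that $S$ is regular. The point $(e,0)$ is interior. For a solution $(x,y)$ the walls give $x_N\ge0$. If $x_N=0$ they give $x=0$; then $\langle p_s,y\rangle\ge0$ for all $s$, so $y=0$. The cone is therefore pointed.

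Each inequality is the only one violated at some point:

- for $(s,\tau p_s)$, at $(x,y_s/\tau)$, where $x$ minimizes $\langle s,\cdot\rangle$ on $Q$;
- for its companion, at $(e,ty_s/\tau)$ with $t$ slightly above $1$;
- for the wall $\pm e_i+t_0e$, at $(e\mp te_i,0)$ with $t$ slightly above $t_0$.

Now let $(x,y)$ be a solution with $x_N=1$. If $(s,\tau p_s)$ is tight and $s\ne e$, its companion gives $\langle s,x\rangle\le1+\iota$. Consequently, for $i<N$, the $i$-th coordinate of every tight normal is zero or has sign opposite to that of $x_i$. The first $N-1$ coordinates thus contribute nonnegatively to the inner product of two tight normals. The other coordinates contribute positively when $\tau$ is small. So $S$ is regular.

*Step 5. Conclusion.* As $\tau\to0$, the map $J$ tends to $(J_1,0)$. Each normal of $S\setminus JD$ tends to a positive multiple of $(s,0)$ for some guard $s$. So (A′) gives (i) for small $\tau$, and (B′) persists.

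An infinite run of $S$ converges to $0$, by (1.2.3). Each of its points $(x,y)$ is therefore minus the sum of all later steps. All normals have a positive $N$-th coordinate. Hence, along the whole run,

$$x_N<0,\qquad\|y\|\le c\tau|x_N|,\tag{2}$$

with $c$ independent of $\tau$.

We claim that, for small $\tau$ and $\mu\in[\lambda_0,2]$, a step from a point satisfying (2) which uses a normal outside $JD$ makes $x_N$ positive. If not, normalize the offending points and pass to a convergent subsequence as $\tau\to0$. The limit contradicts (C).

An infinite run therefore uses only normals of $JD$. Its points, being minus sums of such steps, lie in $J\mathbb R^n$. It is thus the image of a run of $D$, and (B′) gives the inequalities in (ii). Q.E.D.

# CHAPTER III. THE RELAXATION METHOD AS A MACHINE

## 3.1 A System Which Executes a Program

**(3.1.1)** Keep $\lambda$ and $r$ as in 2.1. Choose a rational $\kappa$ with $\kappa^{13}\le r<\kappa^{12}$, and put $\beta=\kappa^{-3}$. Then $\beta^8r^2<1$. Define

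$$\delta=\frac{\kappa^2-r}{\kappa+r},\qquad\rho=1+\delta,\qquad\alpha^2=1+\kappa^2+(1-\kappa)\delta=\lambda\rho .$$

We have $0<\delta<1$ and $\delta\le1-\kappa^{11}\le11(1-\kappa)$. By the four squares theorem there is a rational $g\in\mathbb R^4$ with

$$\|g\|^2=\delta/(1-\kappa)\le11 .$$

Write $\mathbb R^{20}$ as the orthogonal sum of the following coordinate subspaces: four planes called $A,B,B',C$; the space $\mathbb R^4$ containing $g$; the register space $Z$; a plane $Y$; and two lines with unit vectors $y_1,y_2$.

**(3.1.2)** Let a program be given. Give its instructions distinct labels $c_i$, which are rational unit vectors in the open positive quadrant of $\mathbb R^2$.

We form a directed graph with nodes $A_i,B_i,B'_i,C_i$. For a node $p$, let $E_p$ be its label placed in the plane of the same name, and put

$$u_p=E_p+g .$$

Each edge has one of four types, and a direction.

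| Type | Edge | Direction |
|---|---|---|
| active | $A_i\to B_i$, if $i$ has an active exit | $d_i\in Z$ |
| idle | $A_i\to B'_i$, if $i$ has an idle exit | $y_1$ |
| jump | $B_i\to C_j$ or $B'_i\to C_j$, where that exit names $j$ | $c_j$, placed in $Y$ |
| return | $C_j\to A_j$ | $y_2$ |

Directions of different types are orthogonal. Two nodes are joined by at most one edge.

For an edge $p\to q$, put $a=\kappa u_q-u_p$. Then

$$\|a\|^2=\alpha^2,\qquad\langle a,u_p\rangle=-\rho,\qquad R_au_p=\kappa u_q .$$

Choose a vector $d\neq0$ pointing in the direction of the edge. The edge contributes two normals,

$$b^+=a+d,\qquad b^-=a-\frac{\alpha^2}{\|d\|^2}\,d .$$

They are orthogonal, and they span the same plane as the orthogonal pair $a,d$. Therefore, for every $\mu$,

$$R^\mu_{b^-}R^\mu_{b^+}=R^\mu_aR^\mu_d .\tag{3}$$

This identity lets two relaxation steps move along the graph while applying an exact reflection to the register.

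Let $D$ be the system of all these normals. Their *nominal points* are

$$x_{b^+}=u_p,\qquad x_{b^-}=R_{b^+}u_p .$$

We say that $b^-$ *follows* the normal $b^+$ of the same edge. We also say that the normal $b^+$ of any edge leaving $q$ *follows* $b^-$.

We first examine the *ideal* system, in which $\|d\|=\alpha$ for every edge. There $b^\pm=a\pm d$, and $x_{b^-}$ is the *midpoint*

$$m=\tfrac12(u_p+\kappa u_q+d).$$

**(3.1.3) LEMMA.** *Let $p\to q$ be an edge of the ideal system. The most violated normals at $u_p$ are those of the edges leaving $p$. The only most violated normal at $m$ is $b^-$. At both points, $d_D(x)>\|x\|/8$.*

*Proof.* All normals have length $\sqrt2\,\alpha$. Let $a'\pm d'$ belong to an edge $p'\to q'$. First,

$$-\langle a'\pm d',u_p\rangle=\delta+\langle E_{p'},E_p\rangle-\kappa\langle E_{q'},E_p\rangle\le\rho ,$$

with equality exactly when $p'=p$.

Next, $-2\langle a'\pm d',m\rangle=(1+\kappa)\delta+X$, where

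$$X=\langle E_{p'},E_p\rangle+\kappa\langle E_{p'},E_q\rangle-\kappa\langle E_{q'},E_p\rangle-\kappa^2\langle E_{q'},E_q\rangle\mp\langle d',d\rangle .$$

For $b^-$ itself, $X=1-\kappa^2+\alpha^2>2$ and $-\langle b^-,m\rangle=\rho$. For the other normals we distinguish three cases.

*Case 1. The two edges have different types.* Then $X\le1$.

*Case 2. Both are active, both are idle, or both are returns.* If their labels are $c_i$ and $c_{i'}$, then $X\le(1-\kappa^2)\langle c_i,c_{i'}\rangle+\alpha^2$.

*Case 3. Both are jumps, to $C_j$ and $C_{j'}$.* Then $X\le\langle E_{p'},E_p\rangle+(\alpha^2-\kappa^2)\langle c_j,c_{j'}\rangle$.

Thus the value $1-\kappa^2+\alpha^2$ is attained only by $b^-$.

At both points $d_D=\sqrt{\rho/(2\lambda)}>\frac12$, while $\|u_p\|^2\le12$ and $\|m\|^2\le13$. Q.E.D.

**(3.1.4)** We now pass to a rational system. Take every $d$ rational, of length slightly less than $\alpha$. For the tests use two rational numbers $\sigma<\sigma'<\alpha$:

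- the active edge of a test has $d=\sigma d_i$;
- its idle edge has $d=\sigma y_1$ at level $0$, and $d=\sigma'y_1$ at level $1$.

Put

$$\eta=\frac{\rho}{\sigma}\left(1-\sqrt{\frac{\alpha^2+\sigma^2}{\alpha^2+\sigma'^2}}\right).$$

The number $\sigma'$ is chosen last, and $\eta\downarrow0$ as $\sigma'\downarrow\sigma$.

Every normal satisfies $\langle b,-g\rangle=\delta$, so the cone of $D$ is full dimensional. The ideal normals are distinct points of a sphere in this hyperplane, hence vertices of their convex hull. So, near the ideal system, no normal is a nonnegative combination of the others.

**(3.1.5) LEMMA.** *Fix $\Lambda_0$. Let the vectors $d$ be close enough to the ideal ones, then let $\varrho>0$ be small enough, and then let $\sigma'$ be close enough to $\sigma$.*

*(i) If $x$ is within $\varrho$ of a nominal point $u$, then $d_D(x)>\|x\|/8$, and every most violated normal $b$ at $x$ has $x_b=u$.*

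*(ii) Let $\|\zeta\|\le\Lambda_0$, and let $i$ not be a stop. Six steps of any $\lambda$-run from $u_{A_i}+\eta\zeta$ lead to $\kappa^3(u_{A_j}+\eta\zeta')$, where $(j,\zeta')$ results from executing instruction $i$. Each step is taken at a positive multiple of a point within $\varrho$ of a nominal point.*

*Proof.* The strict inequalities of (3.1.3) persist. Since $\|d\|<\alpha$, we have $\|b^+\|<\sqrt2\,\alpha<\|b^-\|$ on every edge. So at $u_p$ the outgoing normals $b^+$ now strictly beat the outgoing normals $b^-$. These margins remain positive as $\sigma'\downarrow\sigma$. This gives (i).

For (ii), take $\eta\beta\Lambda_0\le\varrho$. The maps $R_b$ are linear and nonexpansive. By (i) and (3), the run traverses an active or idle edge, a jump and a return, using $b^+$ and then $b^-$ on each. After division by the accumulated power of $\kappa$, it remains within $\varrho$ of the nominal points. By (3), its component in $Z$ is multiplied by $R_{d_i}$ on an active edge and is otherwise unchanged.

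It remains to check the tests. At $u_{A_i}+z$, with $z\in Z$, the active and idle normals $b^+$ are violated by

$$\frac{\rho-\sigma\langle d_i,z\rangle}{\sqrt{\alpha^2+\sigma^2}}\qquad\text{and}\qquad\frac{\rho}{\sqrt{\alpha^2+\|d\|^2}},$$

where $d$ belongs to the idle edge. The first is larger exactly when $\langle d_i,z\rangle<0$ at level $0$, and exactly when $\langle d_i,z\rangle<\eta$ at level $1$. Q.E.D.

## 3.2 Runs Which Stay Near the Nominal Half-Planes

Let $t_b$ be the component of $x_b$ orthogonal to $b$. It is nonzero. Put

$$H_b=\mathbb Rb+\mathbb R_+t_b .$$

This half-plane contains $x_b$ and $R_bx_b$, but not their negatives. Also,

$$\langle b,x_b\rangle<0<\langle b,R_bx_b\rangle .\tag{4}$$

**(3.2.1) LEMMA.** *In the ideal system, let $b\ne b'$, and let $x\in H_b\cap H_{b'}$ be nonzero with $\langle b,x\rangle\ge0\ge\langle b',x\rangle$. Then $b'$ follows $b$, and $x$ is a positive multiple of $x_{b'}$.*

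*Proof.* For an edge $p\to q$, the planes containing $H_{b^+}$ and $H_{b^-}$ are

$$\operatorname{span}(u_p,\ \kappa u_q+d)\qquad\text{and}\qquad\operatorname{span}(u_p+d,\ u_q).$$

No two labels are parallel. So the components of $x$ in $A,B,B',C$ determine which nodes occur in it.

If two nodes occur, then $b$ and $b'$ belong to the edge joining them. In that case $x$ is a multiple of its midpoint.

Suppose that one node occurs and that $x$ is not a multiple of its vector $u_p$. Then the two edges have parallel directions, hence the same type. They share their source and both normals are $b^-$, or they share their target and both normals are $b^+$.

In the first case the edges coincide, so $b=b'$. In the second case $x$ is a multiple of $\kappa u_q+d$, and both normals have inner product $r\rho+\alpha^2>0$ with this vector. Both cases contradict the hypotheses.

So $x$ is a multiple of a midpoint or of some $u_p$. The only such rays in $H_b$ are those of $x_b$ and $R_bx_b$, and likewise for $b'$. By (4), $x$ is a positive multiple of both $R_bx_b$ and $x_{b'}$. Hence $b'$ follows $b$. Q.E.D.

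**(3.2.2) LEMMA.** *Given $\lambda_0\in(1,\lambda)$ and $\omega>0$, there is $\theta>0$ with the following property. Let every $d$ be within $\theta$ of its ideal value, and let $\mu\in[\lambda_0,2]$. Suppose that three consecutive steps of a $\mu$-run use $b_0,b_1,b_2$ at $x^0,x^1,x^2$, with*

$$\operatorname{dist}(x^k,H_{b_k})\le\theta\|x^k\|\qquad(k=0,1,2).$$

*Then $b_1$ follows $b_0$, $\langle t_{b_1},x^1\rangle\ge\theta\|x^1\|$, and $|\mu-\lambda|<\omega$.*

*Proof.* Suppose that there are counterexamples with $\theta\to0$. Normalize $\|x^0\|=1$. Pass to a subsequence on which the indices of the normals are constant, and the points and parameters converge. The limit points are nonzero, since $\mu\ge\lambda_0>1$.

Consecutive normals are distinct, and $H_b$ is invariant under translation along $b$. So (3.2.1) applies to the limits of $x^1$ and $x^2$. It shows that $b_1$ follows $b_0$. It also shows that the limit of $x^1$ is a positive multiple of $x_{b_1}$, whose inner product with $t_{b_1}$ is positive.

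Finally, it shows that in the limit $R^\mu_{b_1}x_{b_1}$ is a multiple of $R^\lambda_{b_1}x_{b_1}$. These two vectors have the same nonzero component $t_{b_1}$ orthogonal to $b_1$. They are therefore equal, and the limit parameter is $\lambda$. All three conclusions thus hold far along the subsequence, a contradiction. Q.E.D.

## 3.3 The Main Theorem

**(3.3.1) THEOREM.** *From rational numbers $1<\lambda_0<\lambda<2$ and $\omega>0$, and a Turing machine $M$, one can compute a regular integer system $S$ in $\mathbb R^{1301}$ such that:*

*(i) If $M$ is mortal, then $S$ is finitely convergent at every $\mu\in[\lambda_0,2]$.*

*(ii) If $M$ is not mortal, there is a point from which every $\lambda$-run is infinite.*

*(iii) In either case, $S$ is finitely convergent at every $\mu\in[\lambda_0,2]$ with $|\mu-\lambda|\ge\omega$.*

*(iv) From a finite configuration of $M$ one can compute a rational point. All $\lambda$-runs from it are finite if $M$ halts from that configuration, and all are infinite otherwise.*

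*Proof.*

*a) Construction.* We may assume $\omega\le\omega_0$. Take the program and the constants $\Lambda_0,\gamma$ of (2.1.3), with $\beta$ as in (3.1.1). Take $\theta$ from (3.2.2). The rational system $D$ will be chosen with its vectors $d$ within $\theta$ of the ideal ones, and so that (3.1.5) holds.

For $b\in D$, take a rational orthogonal basis $w_1,\dots,w_{18}$ of $\{b,t_b\}^\perp$, with lengths in $[W,2W]$. Put all the vectors $t_b\pm w_j$ into $L_b$. Suppose that a unit vector $x$ has inner product greater than $-\varepsilon$ with each of them. Then

$$\langle t_b,x\rangle>-\varepsilon,\qquad|\langle w_j,x\rangle|\le\|t_b\|+\varepsilon .$$

For $W$ large and $\varepsilon$ small, uniformly for $D$ near the ideal system, this implies

$$\operatorname{dist}(x,H_b)\le\theta .\tag{5}$$

Fix such a $W$. Since $\langle t_b\pm w_j,x_b\rangle=\|t_b\|^2$, we can take $\varrho$ in (3.1.5) so small that these inner products stay positive within $\varrho$ of $x_b$. Now fix $\sigma'$, and with it $D$ and $\eta$.

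Let $K$ be the union of the closed balls of radius $\varrho$ about the nominal points, with one modification. From the ball about $u_{C_j}$ we keep only the points with

$$\langle\varphi,x\rangle\ge\kappa\gamma\eta\qquad\text{for every assertion }\varphi\text{ of instruction }j .$$

Let $b$ be the normal $b^+$ of the return edge $C_j\to A_j$. It is orthogonal to $Z$. For each assertion $\varphi$ of $j$, add to $L_b$ the vector

$$\varphi-\gamma't_b ,$$

where the rational $\gamma'>0$ is so small that this vector is positive on the retained part of the ball.

By (3.1.4) and (3.1.5)(i), the hypotheses of (2.2.1) hold. Apply that lemma with an $\varepsilon<\gamma'\theta$ small enough for (5). We obtain $J$ and a regular system $S$ in dimension $65\cdot20+1=1301$.

*b) Executions give runs.* Let $(i,\zeta)$ represent a configuration of $M$. By (3.1.5)(ii), every $\lambda$-run of $D$ from $u_{A_i}+\eta\zeta$ executes the program.

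Until a stop is reached, its points are positive multiples of points of $K$. Only the nodes $C_j$ need checking. There the normalized point is $u_{C_j}+\kappa\eta\zeta'$, where $\zeta'$ is the register on entry to $j$, and (2.1.3)(i) gives $\langle\varphi,\zeta'\rangle\ge\gamma$.

By (2.2.1)(i), the $\lambda$-runs of $S$ from $J(u_{A_i}+\eta\zeta)$ agree with the images of these runs until a stop is reached. If $M$ does not halt, they are all infinite. This proves (ii).

*c) Infinite runs give traces.* Consider any infinite $\mu$-run of $S$, with $\mu\in[\lambda_0,2]$. By (2.2.1)(ii) and (5), it is the image of a run $(x^k)$ of $D$ with

$$\operatorname{dist}(x^k,H_{b_k})\le\theta\|x^k\|\qquad\text{for all }k .$$

By (3.2.2), $|\mu-\lambda|<\omega$. This proves (iii).

The same lemma shows that $b_{k+1}$ follows $b_k$ for every $k$. So the run travels along an infinite path in the graph. Let $k\ge1$ be a time at which it begins a return edge $C_j\to A_j$. For every assertion $\varphi$ of $j$,

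$$\langle\varphi,x^k\rangle>\gamma'\langle t_{b_k},x^k\rangle-\varepsilon\|x^k\|\ge(\gamma'\theta-\varepsilon)\|x^k\|>0 .$$

By (3), the components in $Z$ at these times form a $\mu$-trace. By (2.1.3)(ii), $M$ is not mortal. This proves (i).

*d) Finite configurations.* By (2.1.3)(i), we can compute a representative for which $\eta\zeta$ is rational. If $M$ does not halt, part b) applies. If it halts, every run uses the normal $b^-$ of a return edge into a stop. No normal follows that one, so by c) the run is finite. This proves (iv). Q.E.D.

*Remark.* Each conclusion concerns all runs from the points in question. The theorem therefore holds under every rule for breaking ties.

# CHAPTER IV. WHAT FOLLOWS

## 4.1 The Choice of the Parameter

**(4.1.1) COROLLARY.** *Let $1<\lambda_0<\lambda<2$ be rational. Among regular integer systems in $\mathbb R^{1301}$, no algorithm separates those which are finitely convergent throughout $[\lambda_0,2]$ from those which are not finitely convergent at $\lambda$. For no $\varepsilon<\frac12$ can $\lambda_c(S)$ be computed within $\varepsilon$ on these systems.*

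*Proof.* A separating algorithm would decide mortality, by (3.3.1), contrary to (1.2.4). The first class has $\lambda_c\le\lambda_0$ and the second has $\lambda_c\ge\lambda$. For the last claim, take $\lambda-\lambda_0>2\varepsilon$. Q.E.D.

The constant $\frac12$ is best possible, since the answer $\frac32$ achieves it.

**(4.1.2) COROLLARY.** *For any $1<\lambda_1<\lambda_2<2$, with $\lambda_2$ rational, some regular integer system is finitely convergent at $\lambda_1$ but not at $\lambda_2$.*

*Proof.* Apply (3.3.1)(ii) and (iii) to a machine which is not mortal, with $\lambda=\lambda_2$, $\lambda_0\le\lambda_1$ and $\omega\le\lambda_2-\lambda_1$. Q.E.D.

Thus, below Goffin's bound, raising the parameter can create an infinite run where there was none.

**(4.1.3) COROLLARY.** *For each rational $\lambda\in(1,2)$ there is one regular integer system in $\mathbb R^{1301}$ for which it is undecidable whether the method terminates from a given rational point.*

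*Proof.* Apply (3.3.1)(iv) to a universal machine. Q.E.D.

## 4.2 The Number of Steps

We first show that a finitely convergent cone always has some bound on the number of steps.

**(4.2.1) THEOREM.** *Let the cone of $S$ be full dimensional, and let $S$ be finitely convergent at $\mu\in(1,2]$. Then the lengths of its $\mu$-runs are bounded.*

*Proof.* We use induction on the number of normals, the empty system being trivial.

For a solution $x^*$, let $S(x^*)$ be the subsystem tight at $x^*$. It is finitely convergent. Indeed, an infinite run $(y^k)$ of it is bounded, so $(x^*+\varepsilon y^k)$ would be an infinite run of $S$ for small $\varepsilon>0$.

Suppose that $S$ has arbitrarily long runs. We may take their starting points to be unit vectors in the span of $S$. Pass to a diagonal subsequence along which the starting points converge and, for each $k$, the $k$-th normal is eventually constant. The $k$-th points then converge to a nonzero point $x^k$.

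If no $x^k$ were a solution, these points would form an infinite run. So some $x^k$ is a solution. Since it is nonzero and lies in the span of $S$, the subsystem $S(x^k)$ is proper.

By (1.2.1), a run which comes close to $x^k$ stays close to it. From then on it is a run of $S(x^k)$, whose length is bounded by induction. This is a contradiction. Q.E.D.

**(4.2.2) COROLLARY.** *Fix a rational $\lambda\in(1,2)$.*

*(i) The set of regular integer systems in $\mathbb R^{1301}$ which are finitely convergent at $\lambda$ is $\Sigma^0_1$-complete.*

*(ii) Each such system has a finite maximal run length. No total computable function of the size of the system bounds this length.*

*Proof.* By Tarski's theorem, one can decide whether a given system has a run of at least $k$ steps. With (4.2.1), this makes finite convergence recursively enumerable. Hardness follows from (1.2.4) and (3.3.1).

A computable bound would decide finite convergence, by a single query for a longer run. Q.E.D.

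## 4.3 Conclusions

Goffin's bound $\lambda^*$ can be computed from the inequalities. The critical parameter which it estimates cannot be computed to any nontrivial uniform accuracy. Any decidable sufficient condition for termination, at a rational parameter in $(1,2)$, must therefore miss some finitely convergent cones. This remains true in a fixed dimension, without redundant inequalities, and when the apex is the only point at which the cone fails to be smooth enough.

The results concern the maximal distance rule with a constant parameter. Three features of the construction suggest further questions.

1. The dimension $1301$ has not been optimized, and the least dimension in which finite convergence is undecidable is unknown.
2. Our infinite runs lie in a subspace of dimension $20$. We prove nothing about deciding termination from almost every point.
3. The construction gives no uniform lower bound on the inner measure. We do not know whether undecidability sets in immediately below $\lambda^*$.

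# BIBLIOGRAPHY

[1] Agmon, S., "The Relaxation Method for Linear Inequalities," Canadian J. Math., Vol. 6, pp. 382–392, (1954).

[2] Bauschke, H. H. and T. T. Tung, "Finite Convergence of a Generalized Perceptron Algorithm," arXiv:2604.22265, (2026).

[3] Blondel, V. D., O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis, "Deciding Stability and Mortality of Piecewise Affine Dynamical Systems," Theoret. Comput. Sci., Vol. 255, pp. 687–696, (2001).

[4] De Loera, J. A., J. Haddock and D. Needell, "A Sampling Kaczmarz–Motzkin Algorithm for Linear Feasibility," SIAM J. Sci. Comput., Vol. 39, pp. S66–S87, (2017).

[5] Fearnley, J. and R. Savani, "The Complexity of the Simplex Method," Proc. 47th ACM Symposium on Theory of Computing, pp. 201–208, (2015).

[6] Goffin, J. L., "On the Finite Convergence of the Relaxation Method for Solving Systems of Inequalities," ORC 71-36, with addendum, Operations Research Center, University of California, Berkeley, (1971).

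[7] Goffin, J. L., "The Relaxation Method for Solving Systems of Linear Inequalities," Math. Oper. Res., Vol. 5, pp. 388–414, (1980).

[8] Goffin, J. L., "On the Non-Polynomiality of the Relaxation Method for Systems of Linear Inequalities," Math. Programming, Vol. 22, pp. 93–103, (1982).

[9] Hooper, P. K., "The Undecidability of the Turing Machine Immortality Problem," J. Symbolic Logic, Vol. 31, pp. 219–234, (1966).

[10] Kari, J. and N. Ollinger, "Periodicity and Immortality in Reversible Computing," Lecture Notes in Computer Science, Vol. 5162, pp. 419–430, (2008).

[11] Koiran, P., M. Cosnard and M. Garzon, "Computability with Low-Dimensional Dynamical Systems," Theoret. Comput. Sci., Vol. 132, pp. 113–128, (1994).

[12] Moore, C., "Unpredictability and Undecidability in Dynamical Systems," Phys. Rev. Lett., Vol. 64, pp. 2354–2357, (1990).

[13] Motzkin, T. S. and I. J. Schoenberg, "The Relaxation Method for Linear Inequalities," Canadian J. Math., Vol. 6, pp. 393–404, (1954).

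[14] Tarski, A., A DECISION METHOD FOR ELEMENTARY ALGEBRA AND GEOMETRY, University of California Press, Berkeley, (1951).

[15] Telgen, J., "On Relaxation Methods for Systems of Linear Inequalities," European J. Oper. Res., Vol. 9, pp. 184–189, (1982).
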